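# Sharp convergence rates of two-layer neural networks for the linear transport equation with isotropic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu and Mu proved that two-layer networks with input $(t,x,\Omega)\in\mathbb R\times\mathbb R^3\times\mathbb S^2$ can drive the least-squares loss of the linear transport equation to zero. We study how fast this can happen for a homogeneous medium and isotropic initial data supported inside the domain. For all activation functions and weights, the loss and the squared $L^2$ error of a network with $m$ neurons are at least a constant times the Fourier energy of the initial datum outside a set of measure $O(m^{3/4})$. We prove matching upper bounds when the particles do not reach the boundary before the final time. In that case the best loss over all activations has exact order $m^{-s/2}$ on the unit ball of $H^s$, $m^{-1/2}$ on the unit ball of $C^1$, and $m^{-1/4}$ for the indicator of a ball. The last exponent is also the optimal one for $\tanh$ networks.

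## 1. Introduction

Physics-informed neural networks solve a differential equation by minimizing the squared residuals of the equation and of its side conditions [2]. They are attractive for kinetic models, where a mesh must cover both position and velocity. To compare them with a mesh, one has to know how many neurons a given accuracy requires.

The linear transport equation, which models neutrons and photons moving through a material, is a natural place to ask this question. Following work of Hwang, Jang, Jo and Lee on the Fokker–Planck equation [3], Chen, Liu and Mu [1] proved two results about it. If the solution is $C^1$ in $(t,x)$, then two-layer networks with any non-polynomial $C^1$ activation make the loss arbitrarily small. Moreover, a small loss forces a small $L^2$ error. The number of neurons is not estimated. Related work treats generalization errors [4] and the diffusive regime [5, 6]. Upper bounds for deep ReLU approximations of parametric transport equations are given in [7].

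A two-layer network is a sum of ridge functions, and the closest lower bounds come from that subject. Maiorov [8] proved that the best squared error of $m$ ridge functions on the unit ball of $H^s$ in $D$ variables has order $m^{-2s/(D-1)}$; see [9] for recent extensions. Lower bounds for individual radial functions are due to Oskolkov [10] and to Konovalov, Leviatan and Maiorov [11]. Eldan and Shamir [12] gave a Fourier argument in high dimension. These results concern inputs that fill an open set. Daniely [13] treats inputs on spheres, but needs bounded weights.

In the transport problem the inputs lie on a curved hypersurface of $\mathbb R^7$, and the solutions form a thin family of functions on it. Taking as variables $x$, or $(t,x)$, or all seven inputs, Maiorov's exponent would be $s$, $2s/3$ or $s/3$. The correct exponent turns out to be $s/2$. For a homogeneous medium and an isotropic datum $\psi_0$ supported inside the domain, we show the following.

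1) A network with $m$ neurons resolves the frequencies of $\psi_0$ only on a set of measure $O(m^{3/4})$ (Theorem 4.4). The weights are unrestricted, and each neuron may have its own activation.

2) If the particles do not reach the boundary, then $O(R^4)$ neurons with a suitable activation resolve all frequencies up to $R$. This gives the exact rates for $H^s$ and $C^1$ data (Theorem 4.6 and Corollary 4.7).

3) Under the same condition, we find the exact order of the cost for a uniform ball and for a narrow Gaussian pulse. For these data $\tanh$ networks are optimal up to an arbitrarily small power (Theorems 5.1 and 5.2).

The lower bound uses the fact that the circles of latitude of $\mathbb S^2$ are homothetic. If space-time is rescaled by the radius of the circle, the restrictions of a network to all these circles lie in one linear space. The restrictions of the solution contain too many almost orthogonal waves to be close to that space. The final count is a trace argument of the kind used for Kolmogorov widths [14].

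Sections 2 and 3 describe the equation and the networks. Section 4 contains the general bounds, Section 5 treats the two test problems, and Section 6 lists what remains open.

## 2. The transport equation

Let $X\subset\mathbb R^3$ be a bounded Lipschitz domain with outward normal $n_x$. Put $K=[0,T]\times\overline X\times\mathbb S^2$ and $\gamma_-=\{(x,\Omega)\in\partial X\times\mathbb S^2:n_x\cdot\Omega<0\}$. We consider

$$
\partial_t\psi+\Omega\cdot\nabla_x\psi=\mathcal L\psi,\qquad \psi|_{t=0}=\psi_0,\qquad \psi|_{\gamma_-}=0, \tag{2.1}
$$

where $\mathcal L=\sigma_s\mathcal S-\sigma_t$ and $\mathcal Sv(\Omega)=\int_{\mathbb S^2}g(\Omega\cdot\Omega')v(\Omega')\,d\Omega'$. Two assumptions hold throughout.

* **Homogeneous medium.** The cross-sections $0\le\sigma_s\le\sigma_t$ are constants. The kernel $g\in L^2(-1,1)$ is nonnegative, and $2\pi\int_{-1}^1g=1$.
* **Isotropic interior datum.** The real function $\psi_0=\psi_0(x)\in L^2(\mathbb R^3)$ is supported in a fixed compact set $J\subset X$.

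We write $d=\operatorname{dist}(J,\partial X)$. Our upper bounds require $T<d$. The lower bounds hold for every $T>0$.

The operator $\mathcal S$ is a contraction on $L^2(\mathbb S^2)$ and on $C(\mathbb S^2)$. By the Funk–Hecke formula, for each unit vector $e$ it preserves the polynomials of degree at most $k$ in $e\cdot\Omega$.

Expanding in the number of collisions shows that the whole-space solution $\Psi$ with an isotropic datum $f$ satisfies

$$
|\Psi(t,x,\Omega)|\le\sup_{|y-x|\le t}|f(y)|. \tag{2.2}
$$

Hence for $t<d$ the solution $\psi$ agrees with the whole-space solution, which vanishes where $\operatorname{dist}(x,J)>t$. With $\hat f(\xi)=\int e^{-i\xi\cdot x}f\,dx$, we then have

$$
\hat\psi(t,\xi,\Omega)=\hat\psi_0(\xi)\,U(t,\xi,\Omega),\qquad U(t,\xi,\cdot)=e^{t(\mathcal L-i\xi\cdot\Omega)}1 .
$$

By (2.2), $|U|\le1$. Duhamel's formula therefore gives

$$
|U(t,\xi,\Omega)-e^{-it\xi\cdot\Omega}|\le2\sigma_t\,t. \tag{2.3}
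$$

Below, $\|\psi_0\|$ is the norm in $L^2(\mathbb R^3)$. Positive constants $c,C$ may depend on $X,J,T$, the medium and other fixed parameters, but not on the network. In Section 4 they do not depend on $\psi_0$. The symbol $O(\lambda^{-\infty})$ means $O(\lambda^{-q})$ for every $q$.

## 3. The neural network approach

Let $\mathcal R_m$ be the set of functions

$$
u(t,x,\Omega)=\sum_{i=1}^mF_i(a_it+b_i\cdot x+c_i\cdot\Omega),\qquad F_i\in C^1(\mathbb R), \tag{3.1}
$$

with arbitrary *inner weights* $(a_i,b_i,c_i)\in\mathbb R\times\mathbb R^3\times\mathbb R^3$. Outer weights and biases can be absorbed in the $F_i$. Thus $\mathcal R_m$ contains every two-layer network with $m$ neurons that is admitted in [1].

### 3.1 Definition of loss functions

For a datum $f(x)$ we use the total loss of [1], with exact integrals:

$$
\begin{aligned}
\operatorname{Loss}(u;f)={}&\|\partial_tu+\Omega\cdot\nabla_xu-\mathcal Lu\|_{L^2(K)}^2\\
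&+\|u|_{t=0}-f\|_{L^2(X\times\mathbb S^2)}^2+\|u\|_{L^2((0,T)\times\gamma_-)}^2 .
\end{aligned}
$$

Its square root is a seminorm of the pair $(u,f)$. Also $\operatorname{Loss}(u;0)\le C\|u\|_*^2$, where

$$
\|u\|_*=\sup_K\big(|u|+|\partial_tu|+|\nabla_xu|\big).
$$

The quantity of interest is

$$
\Lambda_m(\psi_0)=\inf_{u\in\mathcal R_m}\operatorname{Loss}(u;\psi_0).
$$

We write $\Lambda_m^{\tanh}(\psi_0)\ge\Lambda_m(\psi_0)$ for the infimum over $\tanh$ networks with $m$ neurons.

One fixed activation already gives the infimum $\Lambda_m$, by an idea of Maiorov and Pinkus [15]. Enumerate the polynomials $p_j$ with rational coefficients, and choose $\bar\sigma\in C^\infty(\mathbb R)$ with $\bar\sigma(y+3j)=p_j(y)$ for $|y|\le1$. Each term of (3.1) is then a $\|\cdot\|_*$-limit of single $\bar\sigma$-neurons.

## 4. Analysis main results

We first collect the tools. We then bound the loss from below for all networks, and finally construct networks that meet the bound.

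### 4.1 Preliminaries

The first lemma is the energy estimate of [1], in the form we need.

**Lemma 4.1.** *If $u\in\mathcal R_m$, $0\le t\le T$ and $t<d$, then*

$$
\|u(t)-\psi(t)\|_{L^2(X\times\mathbb S^2)}^2\le e^t\operatorname{Loss}(u;\psi_0).
$$

**Proof.** By mollification we may assume that $\psi_0$ is smooth. Let $v=u-\psi$, and let $E$ be the residual of $u$ in the equation. Since $\langle\mathcal Lv,v\rangle\le0$ and $\psi$ vanishes on $\partial X$,

$$
\frac{d}{dt}\|v\|_{L^2}^2\le\int_{\gamma_-}u^2+\|E\|_{L^2}^2+\|v\|_{L^2}^2 .
$$

Grönwall's inequality finishes the proof. ∎

Next we recall two known facts about polynomials.

**Lemma 4.2.** *(a) [16, Chapter 5] There are $\binom{n+D-1}{D-1}$ unit vectors $e_l\in\mathbb R^D$ such that, for each $j\le n$, the powers $(e_l\cdot y)^j$ span the homogeneous polynomials of degree $j$. In particular, every polynomial of degree at most $n$ is a sum of that many ridge polynomials.*

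*(b) [17] A polynomial of degree at most $n$ on $\mathbb R^D$ is a limit, in $C^1$ on compact sets, of $\tanh$ networks with $(n+1)^D$ neurons.*

For (b), choose $b$ at which $\tanh$ and its first $n$ derivatives are nonzero. Then $y^\alpha$ is a multiple of $\partial_w^\alpha\tanh(w\cdot y+b)|_{w=0}$, which is a limit of forward difference quotients on the grids $\varepsilon\{0,\dots,n\}^D$.

The third lemma says that one neuron, whatever its activation, imposes only $O(n)$ conditions on polynomials of degree $n$. The corresponding fact on a ball underlies [8]. We need it on the product of a cube and a circular arc.

Fix $0<\delta<1$, and put $I=(-\delta,\delta)$ and $Z=I^4$. Let $H$ be the complex space $L^2(Z\times I)$ with normalized Lebesgue measure, and set

$$
\mathcal P_n=\operatorname{span}\{z^\alpha e^{ik\theta}:\ \max_j\alpha_j\le n,\ |k|\le n\}\subset H .
$$

Jackson's theorem gives

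$$
\operatorname{dist}_H(v,\mathcal P_n)\le C_\delta\,n^{-1}\sup|\nabla_{z,\theta}v|. \tag{4.1}
$$

**Lemma 4.3.** *Let $\ell(z,\theta)=w\cdot z+\rho\cos(\theta-\theta_0)$, where $w\in\mathbb R^4$ and $\rho,\theta_0\in\mathbb R$. The elements of $\mathcal P_n$ that are orthogonal to $G\circ\ell$ for every continuous $G:\mathbb R\to\mathbb C$ form a subspace of codimension at most $320(n+1)$.*

**Proof.** For $p\in\mathcal P_n$ and real $\lambda\ne0$, put

$$
Mp(\lambda)=\int_{Z\times I}p\,e^{i\lambda\ell}\,dz\,d\theta .
$$

If $Mp\equiv0$, then the image of the measure $p\,dz\,d\theta$ under $\ell$ has zero Fourier transform, so $p$ is orthogonal to every $G\circ\ell$. It suffices to bound the rank of $M$.

For a basis element $p$, the function $Mp$ is a product of five integrals. Four have the form $\int_Iy^{\alpha_j}e^{i\lambda w_jy}dy$. Such an integral is constant if $w_j=0$. Otherwise, integration by parts puts it in the span of $\lambda^{-l}e^{\pm i\lambda w_j\delta}$ with $1\le l\le n+1$.

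The fifth integral is a multiple of

$$
B_k(\lambda)=\int_Ie^{ik(\theta-\theta_0)}e^{i\lambda\rho\cos(\theta-\theta_0)}d\theta ,
$$

which is constant if $\rho=0$. If $\rho\neq0$, integrating the $\theta$-derivative of the integrand gives a Bessel-type recurrence:

$$
ikB_k-\tfrac12\lambda\rho\,(B_{k+1}-B_{k-1})\in\operatorname{span}\{E_+,E_-\},\qquad E_\pm(\lambda)=e^{i\lambda\rho\cos(\pm\delta-\theta_0)} .
$$

By induction, each $B_k$ with $|k|\le n$ is a combination of $B_0,B_1,E_+,E_-$ whose coefficients are polynomials of degree at most $n$ in $1/\lambda$.

Thus $Mp$ is a combination of at most $2^4\cdot4=64$ fixed functions, with coefficients of degree at most $5n+4$ in $1/\lambda$. The rank is at most $64(5n+5)$. ∎

### 4.2 Lower bound for the loss function

Put $T_0=\min(T,d/2)$ and $K_0=(0,T_0)\times X\times\mathbb S^2$.

**Theorem 4.4.** *Under the assumptions of Section 2 there are constants $c,C>0$, depending only on $d$, $T$ and $\sigma_t$, with the following property. For every $m\ge1$ and every choice of $m$ inner weights there is a measurable set $A\subset\mathbb R^3$ with*

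$$
|A|\le Cm^{3/4},\qquad |A\cap\{|\xi|\ge N\}|\le\frac{Cm}N\quad\text{for all }N\ge1, \tag{4.2}
$$

*such that every datum $\psi_0$ and every network (3.1) with these inner weights satisfy*

$$
\min\Big\{\operatorname{Loss}(u;\psi_0),\ \|u-\psi\|_{L^2(K_0)}^2\Big\}\ge c\int_{\mathbb R^3\setminus A}|\hat\psi_0|^2\,d\xi . \tag{4.3}
$$

**Proof.** By Lemma 4.1 it is enough to bound the error. The first inequality in (4.2) follows from the second with $N=m^{1/4}$.

Finitely many rotations of the open cone

$$
\Gamma=\{\xi:\ \xi_2>|\xi|/2,\ \xi_3>|\xi|/2\}
$$

cover $\mathbb R^3\setminus\{0\}$, and the problem is covariant under rotations. So it suffices to find $A\subset\Gamma$ for which (4.3) holds with the integral taken over $\Gamma\setminus A$. The union of the sets obtained for the rotated cones then proves the theorem.

*Step 1: restriction to circles of latitude.* For $h,\theta\in I$ write

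$$
\Omega(h,\theta)=(r\cos\theta,\ r\sin\theta,\ h),\qquad r=\sqrt{1-h^2},\qquad d\Omega=dh\,d\theta .
$$

At $h=\theta=0$ we have $\partial_\theta\Omega=(0,1,0)$ and $\partial_h\Omega=(0,0,1)$. Fix $\delta\le1/2$ so small that $3\delta\le T_0$, $7\delta\le d$, $6\sigma_t\delta\le1/4$, and

$$
\xi\cdot\partial_\theta\Omega\ge|\xi|/4,\qquad \xi\cdot\partial_h\Omega\ge|\xi|/4\qquad(\xi\in\Gamma,\ h,\theta\in I). \tag{4.4}
$$

Let $X'=\{x:\operatorname{dist}(x,J)<5\delta\}$. Give $Y=(\delta,2\delta)\times I$ normalized Lebesgue measure, and write $z=(z_0,z')\in Z$. For $v\in L^2(K_0)$, $\xi\in\mathbb R^3$ and $(t,h)\in Y$, define an element of $H$ by

$$
v^\sharp_{\xi,t,h}(z,\theta)=\int_{X'}e^{-i\xi\cdot x}\,v\big(t+rz_0,\ x+rz',\ \Omega(h,\theta)\big)\,dx .
$$

The arguments of $v$ lie in $K_0$, because $0<t+rz_0<3\delta$ and $|rz'|<2\delta$. Plancherel's theorem in $x$, followed by a translation in $(t,x)$ for each fixed $(z,h,\theta)$, gives

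$$
\int_{\mathbb R^3}\int_Y\|v^\sharp_{\xi,t,h}\|_H^2\le C\|v\|_{L^2(K_0)}^2 . \tag{4.5}
$$

In $u^\sharp$, the argument of the $i$-th neuron is

$$
(a_it+b_i\cdot x+c_{i3}h)+r\,\ell_i(z,\theta),\qquad \ell_i=a_iz_0+b_i\cdot z'+c_{i1}\cos\theta+c_{i2}\sin\theta .
$$

The function $\ell_i$ does not depend on $h$. This is the purpose of the factor $r$ in front of $z$. Consequently all the functions $u^\sharp_{\xi,t,h}$ belong to the single linear space

$$
\mathcal N=\Big\{\sum_{i=1}^mG_i\circ\ell_i:\ G_i\in C(\mathbb R;\mathbb C)\Big\}\subset H .
$$

*Step 2: definition of $A$.* The function $x\mapsto\psi(t+rz_0,x+rz',\Omega)$ is supported in $X'$. Hence

$$
\psi^\sharp_{\xi,t,h}=\hat\psi_0(\xi)\,e^{ir\xi\cdot z'}\,U(t+rz_0,\xi,\Omega).
$$

Introduce the unit vectors

$$
\varphi_{\xi,t,h}(z,\theta)=\exp\big(ir\xi\cdot z'-i(t+rz_0)\,\xi\cdot\Omega(h,\theta)\big)\in H .
$$

By (2.3), $\|\psi^\sharp-\hat\psi_0(\xi)\varphi\|_H\le|\hat\psi_0(\xi)|/4$. Since $u^\sharp\in\mathcal N$, it follows that

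$$
|\hat\psi_0(\xi)|\operatorname{dist}(\varphi_{\xi,t,h},\mathcal N)\le\|(\psi-u)^\sharp_{\xi,t,h}\|_H+\tfrac14|\hat\psi_0(\xi)| . \tag{4.6}
$$

Define

$$
A=\Big\{\xi\in\Gamma:\ \int_Y\operatorname{dist}(\varphi_{\xi,t,h},\mathcal N)^2<\tfrac14\Big\}.
$$

This set is independent of $\psi_0$ and of the $F_i$. For $\xi\in\Gamma\setminus A$, taking $L^2(Y)$ norms in (4.6) gives

$$
\int_Y\|(\psi-u)^\sharp_{\xi,t,h}\|_H^2\ge\tfrac1{16}|\hat\psi_0(\xi)|^2 .
$$

Together with (4.5), this is the required lower bound. It remains to estimate the measure of $A$.

*Step 3: almost orthogonality.* We claim that, for $v\in H$ and $N\ge1$,

$$
\int_{\Gamma\cap\{|\xi|\ge N\}}\int_Y|\langle\varphi_{\xi,t,h},v\rangle|^2\le CN^{-2}\|v\|_H^2 . \tag{4.7}
$$

Put $V(\tau,\eta,\theta)=\int_Ze^{i(\eta\cdot z'-\tau z_0)}\,\overline{v(z,\theta)}\,dz$. Up to a normalizing constant,

$$
\langle\varphi_{\xi,t,h},v\rangle=\int_Ie^{-it\xi\cdot\Omega}\,V(r\xi\cdot\Omega,\ r\xi,\ \theta)\,d\theta .
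$$

For fixed $(\xi,h)$, the map $\theta\mapsto\xi\cdot\Omega$ has derivative at least $N/4$, by (4.4). We use it as the variable of integration and apply Plancherel's theorem in $t$. This gives

$$
\int_{\mathbb R}|\langle\varphi_{\xi,t,h},v\rangle|^2dt\le\frac CN\int_I|V(r\xi\cdot\Omega,r\xi,\theta)|^2d\theta .
$$

Now integrate over $\xi$ and $h$. For fixed $(h,\theta)$ substitute $\eta=r\xi$. Then $\eta\in\Gamma$, $|\eta|\ge N/2$ and $d\xi\le8\,d\eta$. Next, for fixed $(\eta,\theta)$, substitute $\tau=\eta\cdot\Omega(h,\theta)$. By (4.4), $d\tau/dh\ge N/8$. The left side of (4.7) is therefore at most

$$
CN^{-2}\int_I\int_{\mathbb R^4}|V(\tau,\eta,\theta)|^2\,d\tau\,d\eta\,d\theta .
$$

Plancherel's theorem in $z$ proves (4.7).

*Step 4: counting dimensions.* Let $N\le|\xi|<2N$. Then $|\nabla_{z,\theta}\varphi|\le CN$. By (4.1) there is an integer $n\le CN$ such that $\operatorname{dist}(\varphi_{\xi,t,h},\mathcal P_n)^2\le1/4$ for all these $\xi$ and all $(t,h)\in Y$.

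Let $\mathcal W=\mathcal P_n\cap\mathcal N^\perp$, and let $v_1,\dots,v_L$ be an orthonormal basis of the orthogonal complement of $\mathcal W$ in $\mathcal P_n$. Lemma 4.3, applied to each $\ell_i$, gives

$$
L\le320\,m(n+1)\le CmN .
$$

Writing $\Pi$ for orthogonal projections, we have

$$
\operatorname{dist}(\varphi,\mathcal N)^2\ge\|\Pi_{\mathcal W}\varphi\|_H^2=\|\Pi_{\mathcal P_n}\varphi\|_H^2-\sum_{l=1}^L|\langle\varphi,v_l\rangle|^2\ge\frac34-\sum_{l=1}^L|\langle\varphi,v_l\rangle|^2 .
$$

If in addition $\xi\in A$, this forces $\sum_l\int_Y|\langle\varphi_{\xi,t,h},v_l\rangle|^2\ge1/2$. Integrating over such $\xi$ and using (4.7), we obtain

$$
|A\cap\{N\le|\xi|<2N\}|\le CLN^{-2}\le Cm/N .
$$

Summation over $N,2N,4N,\dots$ gives (4.2). ∎

### 4.3 Convergence rate of the loss function

In this subsection $T<d$. Fix a smooth even function $\kappa:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. For $R\ge1$ define $\psi_{0,R}$ by

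$$
\hat\psi_{0,R}(\xi)=\kappa(|\xi|/R)\,\hat\psi_0(\xi).
$$

This is a convolution of $\psi_0$ with a rescaled Schwartz function, so

$$
\sup_{\operatorname{dist}(y,J)\ge d-T}|\psi_{0,R}(y)|=O(R^{-\infty})\|\psi_0\| . \tag{4.8}
$$

**Lemma 4.5.** *Let $T<d$. There is a polynomial $u_R(t,x,\Omega)$ of degree at most $CR$ that belongs to $\mathcal R_m$ for some $m\le CR^4$ and satisfies*

$$
\operatorname{Loss}(u_R;\psi_{0,R})=O(R^{-\infty})\|\psi_0\|^2 .
$$

**Proof.** Let $\Psi_R$ be the whole-space solution with datum $\psi_{0,R}$. Only the boundary term contributes to its loss. By (2.2) and (4.8), this term is $O(R^{-\infty})\|\psi_0\|^2$.

For fixed $(t,x,\xi)$ consider the operator $\mathcal B=i\xi\cdot(x-t\Omega)+t\mathcal L$ on $C(\mathbb S^2)$. Then $e^{\mathcal B}1=e^{i\xi\cdot x}U$. There is $C_0\ge1$ such that $\|\mathcal B\|\le C_0R$ whenever $|\xi|\le R$ and $(t,x)\in\mathbb C^4$ lies within distance $1$ of $[0,T]\times\overline X$. Set

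$$
n=\lceil e^2C_0R\rceil,\qquad E(\xi)=\sum_{k=0}^n\frac{\mathcal B^k1}{k!},\qquad u_R=\operatorname{Re}\,\frac1{(2\pi)^3}\int\hat\psi_{0,R}(\xi)E(\xi)\,d\xi .
$$

On that complex neighborhood the omitted terms of the exponential series sum to at most $\sum_{k>n}(eC_0R/k)^k\le e^{-n}$. Cauchy's estimates give

$$
\|u_R-\Psi_R\|_*\le CR^{3/2}e^{-n}\|\psi_0\| .
$$

This proves the bound on the loss.

To count neurons, write $E(\xi)=\sum_{j\le n}E_j(\xi)$, where $E_j$ is a homogeneous polynomial of degree $j$ in $\xi$. Let $e$ be a unit vector. When $\xi$ is parallel to $e$, the operator $\mathcal B$ preserves the polynomials in $(t,e\cdot x,e\cdot\Omega)$ and raises their degree by at most $2$. So $E_j(e)$ is such a polynomial, of degree at most $2n$.

Take the vectors $e_l$ of Lemma 4.2(a) with $D=3$. Given $\xi$ and $j$, write $(\xi\cdot y)^j=\sum_l\beta_l(e_l\cdot y)^j$. Comparing coefficients gives $\xi^\alpha=\sum_l\beta_le_l^\alpha$ for $|\alpha|=j$, and hence $E_j(\xi)=\sum_l\beta_lE_j(e_l)$. It follows that

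$$
u_R=\sum_{l=1}^{\binom{n+2}2}p_l(t,\ e_l\cdot x,\ e_l\cdot\Omega),\qquad\deg p_l\le2n .
$$

By Lemma 4.2(a) again, each $p_l$ is a sum of $\binom{2n+2}2$ ridge polynomials in its three arguments. These are ridge functions of $(t,x,\Omega)$, and there are $O(n^4)$ of them in total. ∎

**Theorem 4.6.** *Let $T<d$. For every $q>0$ and $m\ge1$,*

$$
\Lambda_m(\psi_0)\le C\int_{|\xi|\ge cm^{1/4}}|\hat\psi_0|^2\,d\xi+C_q\,m^{-q}\|\psi_0\|^2 .
$$

**Proof.** For bounded $m$ take $u=0$. Otherwise apply Lemma 4.5 with $R$ a small multiple of $m^{1/4}$, and use

$$
\operatorname{Loss}(u_R;\psi_0)\le2\operatorname{Loss}(u_R;\psi_{0,R})+8\pi\|\psi_0-\psi_{0,R}\|^2 .\qquad∎
$$

**Corollary 4.7.** *Let $T<d$ and $s>0$, and let $J$ have nonempty interior. Then*

$$
c\,m^{-s/2}\le\sup\big\{\Lambda_m(\psi_0):\ \operatorname{supp}\psi_0\subset J,\ \|\psi_0\|_{H^s}\le1\big\}\le C\,m^{-s/2}.
$$

*For integer $s$ the same holds with $C^s$ in place of $H^s$.*

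**Proof.** The upper bounds follow from Theorem 4.6. For the lower bounds, fix a nonzero real smooth function $\chi$ supported in $J$, and take

$$
\psi_0(x)=R^{-s}\chi(x)\cos(R|x|^2).
$$

Its $H^s$ norm, and its $C^s$ norm for integer $s$, are bounded uniformly in $R\ge1$. For large $R$ we have $\|\psi_0\|^2\ge cR^{-2s}$. The Fourier transform of $e^{\pm iR|x|^2}$ has constant modulus $(\pi/R)^{3/2}$, and $\hat\chi\in L^1$. Hence $|\hat\psi_0|^2\le CR^{-2s-3}$. By Theorem 4.4,

$$
\Lambda_m(\psi_0)\ge R^{-2s}\big(c-Cm^{3/4}R^{-3}\big).
$$

Choose $R$ to be a large multiple of $m^{1/4}$, and normalize $\psi_0$. ∎

**Remark 4.8.** If $T<d$ and $\psi_0\in C^1$, the solution satisfies the smoothness hypothesis of [1], where networks with loss $O(j^{-2})$ are shown to exist. By Corollary 4.7, order $j^4$ neurons are necessary and, with a suitable activation, sufficient to reach this loss on the unit ball of such data.

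**Remark 4.9.** The lower bound cannot be obtained by treating each direction $\Omega$ separately. For fixed $\Omega$, the function $u_R$ is a polynomial in the four variables $(t,x)$, so it is a sum of only $O(R^3)$ ridge functions. The fourth power is the cost of serving all directions with one network.

### 4.4 Networks with the activation tanh

The activation of Section 3.1 is artificial. The next lemma lets us use $\tanh$ for the test problems. Its second step is a discrete expansion in the spirit of ridgelets [18].

**Lemma 4.10.** *Let $P$ be a real function with $\hat P\in C_c^\infty(\mathbb R\setminus\{0\})$, and let $\eta>0$. For $\lambda\ge1$ and $y_0\in\mathbb R$, the function*

$$
e^{-\sigma_tt}\int_{\mathbb S^2}P\big(\lambda(e\cdot(x-t\Omega)-y_0)\big)\,de
$$

*is within $O(\lambda^{-\infty})$, in the norm $\|\cdot\|_*$, of a $\tanh$ network with $O(\lambda^{4+\eta})$ neurons.*

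**Proof.** We may assume that $\lambda$ is large.

*Step 1: quadrature in $e$.* We have $|P^{(k)}|\le C^{k+1}$. So on a fixed bounded interval, $P(\lambda(\cdot-y_0))$ is within $O(\lambda^{-\infty})$ in $C^1$ of its Taylor polynomial of degree $n=\lceil C'\lambda\rceil$, if $C'$ is large. A product Gauss rule on $\mathbb S^2$ with $O(n^2)$ nodes and positive weights is exact in degree $n$. It therefore replaces the integral with error $O(\lambda^{-\infty})$.

It remains to approximate, for each node $e$, the function

$$
e^{-\sigma_tt}P(\lambda(y-\mu t)),\qquad y=e\cdot x-y_0,\quad\mu=e\cdot\Omega,
$$

with $O(\lambda^{2+\eta})$ neurons.

*Step 2: expansion in ridge functions.* Choose real $w_1,w_2\in C_c^\infty(\mathbb R)$ with $w_1(t)=e^{-\sigma_tt}$ on $[0,T]$ and $w_2=1$ on $[-2,2]$. Define $Q$ by $\hat Q(\omega)=|\omega|\hat P(\omega)$. For a mesh size $\Delta>0$ put

$$
\Sigma=\frac{\lambda\Delta^2}{2\pi}\sum_{(t',\mu')\in\Delta\mathbb Z^2}w_1(t')w_2(\mu')\,Q\big(\lambda(y-t'\mu-\mu't+t'\mu')\big).
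$$

Each term is a ridge function of $(t,x,\Omega)$. Since $y-t'\mu-\mu't+t'\mu'=y-\mu t+(t'-t)(\mu'-\mu)$, we have

$$
\Sigma=\frac1{2\pi}\int\hat P(\omega)\,e^{i\lambda\omega(y-\mu t)}\,\Theta(\lambda\omega)\,d\omega,
$$

where

$$
\Theta(\rho)=\frac{|\rho|\Delta^2}{2\pi}\sum_{(t',\mu')\in\Delta\mathbb Z^2}w_1(t')w_2(\mu')\,e^{i\rho(t'-t)(\mu'-\mu)} .
$$

Only values $c\lambda\le|\rho|\le C\lambda$ occur. On the support of $w_1w_2$, the phase has gradient at most $C_1\lambda$ in $(t',\mu')$. Take $\Delta=\pi/(C_1\lambda)$ and apply Poisson summation to $\Theta$.

In the term with index $\nu\in\mathbb Z^2\setminus\{0\}$, the phase has gradient at least $C_1\lambda|\nu|$ and higher derivatives $O(\lambda)$. By integration by parts, this term and its $t$-derivative are $O((\lambda|\nu|)^{-\infty})$. After the substitution $\tau=-\rho(\mu'-\mu)$, the term $\nu=0$ equals

$$
\frac1{2\pi}\int\hat w_1(\tau)\,e^{i\tau t}\,w_2(\mu-\tau/\rho)\,d\tau .
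$$

The last factor is $1$ for $|\tau|\le|\rho|$. So this term is $w_1(t)+O(\lambda^{-\infty})$, and the estimate may be differentiated in $t$. We conclude that

$$
\|\Sigma-e^{-\sigma_tt}P(\lambda(y-\mu t))\|_*=O(\lambda^{-\infty}).
$$

The sum $\Sigma$ has $O(\lambda^2)$ terms, with coefficients $O(1/\lambda)$.

*Step 3: approximation of $Q$.* The function $\phi(y)=\frac14(\tanh(y+1)-\tanh(y-1))$ is an even Schwartz function with integral $1$. For large integers $L$ define $Q_L$ by $\hat Q_L(\omega)=\hat Q(\omega)/\hat\phi(\omega/L)$ on the support of $\hat Q$, and $\hat Q_L=0$ elsewhere. The functions $Q_L$ are real and bounded in the Schwartz class, and

$$
Q(y)=\int Q_L(y')\,L\phi(L(y-y'))\,dy' .
$$

The $k$-th $y'$-derivative of the integrand has $L^1$ norm $O(L^k)$, and one $y$-derivative costs a further factor $L$. By Poisson summation, the Riemann sum with step $L^{-2}$ has error $O(L^{-\infty})$ in $C^1(\mathbb R)$. Dropping the nodes with $|y'|>L$ adds an error of the same order. What remains is a $\tanh$ network with $O(L^3)$ neurons. Substitute it for $Q$ in $\Sigma$, with $L=\lceil\lambda^{\eta/3}\rceil$. ∎

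## 5. Test problems

We now apply the bounds to two explicit data, assuming $T<d$. At high frequencies we shall use the uncollided flux

$$
W_f(t,x,\Omega)=e^{-\sigma_tt}f(x-t\Omega).
$$

For Schwartz functions $f$ it satisfies

$$
\operatorname{Loss}(W_f;f)\le C\int\frac{|\hat f(\xi)|^2}{|\xi|}\,d\xi+C\sup_{\operatorname{dist}(y,J)\ge d-T}|f(y)|^2 . \tag{5.1}
$$

Indeed, the initial term vanishes and the boundary term is bounded by the supremum. The residual is $-\sigma_s\mathcal SW_f$, which we estimate by velocity averaging [19]. For fixed $\Omega$ and $\xi$,

$$
\int_{\mathbb S^2}g(\Omega\cdot\Omega')e^{-it\xi\cdot\Omega'}d\Omega'=\int_{-1}^1G(\mu)e^{-it|\xi|\mu}d\mu ,
$$

where $G$ is the integral of $g(\Omega\cdot\Omega')$ over the azimuth about $\xi$. By the Cauchy–Schwarz inequality, $\|G\|_{L^2}\le2\pi\|g\|_{L^2}$. The squared $L^2(dt)$ norm of this expression is thus at most $C/|\xi|$. Plancherel's theorem in $x$ gives (5.1).

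### 5.1 The uniform ball

**Theorem 5.1.** *Let $\psi_0$ be the indicator of the ball $J=\{|x|\le r_0\}\subset X$, and let $T<d$. Then, for all $m\ge1$ and $\eta>0$,*

$$
c\,m^{-1/4}\le\Lambda_m(\psi_0)\le C\,m^{-1/4},\qquad c\,m^{-1/4}\le\Lambda_m^{\tanh}(\psi_0)\le C_\eta\,m^{-1/(4+\eta)} .
$$

**Proof.** With $\rho=|\xi|$,

$$
\rho^2\hat\psi_0=4\pi\Big(\frac{\sin r_0\rho}{\rho}-r_0\cos r_0\rho\Big). \tag{5.2}
$$

For $N\ge1$, the integral of $|\hat\psi_0|^2$ over $\{|\xi|\ge N\}$ is comparable to $1/N$, and the integrand is at most $CN^{-4}$ there. Theorem 4.4 gives $\Lambda_m\ge cN^{-1}-CmN^{-5}$. Taking $N$ to be a large multiple of $m^{1/4}$ proves both lower bounds. Theorem 4.6 gives the upper bound for $\Lambda_m$.

For $\tanh$, let $R$ be a large power of $2$, put $N=R^2$, and split

$$
\psi_0=\psi_{0,R}+f+(\psi_0-\psi_{0,N}),\qquad f=\psi_{0,N}-\psi_{0,R}.
$$

For the last piece the zero network has loss $O(1/N)$. For the first piece, Lemma 4.5 and Lemma 4.2(b) give a $\tanh$ network with loss $O(1/N)$ and $O(R^7)$ neurons, where $R^7\le N^4$. For the middle piece, (5.1), (5.2) and (4.8) give

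$$
\operatorname{Loss}(W_f;f)\le CR^{-2}=C/N .
$$

It remains to approximate $W_f$. Put $\vartheta(\omega)=\kappa(\omega)-\kappa(2\omega)$. Then $f=\sum f_\lambda$ over $\lambda=2R,4R,\dots,N$, where $\hat f_\lambda=\vartheta(|\xi|/\lambda)\hat\psi_0$. In polar coordinates,

$$
f_\lambda(x)=\frac1{2(2\pi)^3}\int_{\mathbb S^2}\int_{\mathbb R}\rho^2\hat\psi_0(\rho e)\,\vartheta(\rho/\lambda)\,e^{i\rho\,e\cdot x}\,d\rho\,de .
$$

By (5.2), this is a real linear combination, with coefficients $O(\lambda)$, of the four functions

$$
\int_{\mathbb S^2}P_j\big(\lambda(e\cdot x\pm r_0)\big)\,de,\qquad\hat P_1(\omega)=\vartheta(\omega),\quad\hat P_2(\omega)=\frac{\vartheta(\omega)}{i\omega}.
$$

Apply Lemma 4.10 to each of them and sum over $\lambda$. This approximates $W_f$ within $O(R^{-\infty})$ in $\|\cdot\|_*$, using $O(N^{4+\eta})$ neurons.

The sum of the three networks has $O(N^{4+\eta})$ neurons and loss $O(1/N)$. Given a large $m$, take the largest admissible $N$. For bounded $m$ the zero network suffices. ∎

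### 5.2 The point source

The plane source test of [1] starts from a narrow Gaussian in slab geometry. Its three-dimensional counterpart is

$$
\psi_0(x)=\chi(x)\,e^{-k|x|^2},
$$

where $\chi$ is a fixed smooth cutoff, supported in $J$ and equal to $1$ near the origin. Let $m(k,\varepsilon)$ be the least $m$ with $\Lambda_m(\psi_0)\le\varepsilon\|\psi_0\|^2$, and define $m^{\tanh}(k,\varepsilon)$ in the same way.

**Theorem 5.2.** *Let $T<d$. There are $c,C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and $k\ge k_0(\varepsilon)$,*

$$
c\,\big(k\log(1/\varepsilon)\big)^2\le m(k,\varepsilon)\le C\,\big(k\log(1/\varepsilon)\big)^2 .
$$

*For fixed $\varepsilon,\eta>0$ we also have $m^{\tanh}(k,\varepsilon)=O(k^{2+\eta})$ as $k\to\infty$.*

**Proof.** The datum differs from $e^{-k|x|^2}$ by $O(e^{-ck})$ in $L^2$, while $\|\psi_0\|^2$ is comparable to $k^{-3/2}$. The Fourier energy density of the Gaussian is proportional to $e^{-|\xi|^2/(2k)}$. Among sets of a given measure, a centered ball therefore contains the most energy. The fraction of the energy outside the ball of radius $\rho$ lies between $e^{-\rho^2/(2k)}$ and $Ce^{-\rho^2/(4k)}$. Theorems 4.4 and 4.6 give

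$$
c\,e^{-C\sqrt m/k}-Ce^{-ck}\le\frac{\Lambda_m(\psi_0)}{\|\psi_0\|^2}\le C\big(e^{-c\sqrt m/k}+m^{-1}+e^{-ck}\big).
$$

This proves the first assertion.

For the second, approximate $e^{-|x|^2}$ in $L^2$ by a real radial function $\Phi$ with $\hat\Phi\in C_c^\infty(\mathbb R^3\setminus\{0\})$, and put $f(x)=\Phi(\sqrt k\,x)$. We can choose $\Phi$, depending only on $\varepsilon$, so that

$$
\operatorname{Loss}(0;\psi_0-f)\le\tfrac14\varepsilon\|\psi_0\|^2
$$

for all large $k$. By (5.1), $\operatorname{Loss}(W_f;f)=O(k^{-1/2})\|\psi_0\|^2$. Polar coordinates give $\Phi(x)=\int_{\mathbb S^2}P(e\cdot x)\,de$ with $P$ as in Lemma 4.10. That lemma, with $\lambda=\sqrt k$, approximates $W_f$ within $O(k^{-\infty})$ by a $\tanh$ network with $O(k^{2+\eta})$ neurons. For large $k$ this network has loss at most $\varepsilon\|\psi_0\|^2$. ∎

## 6. Conclusions and future work

For a homogeneous medium, isotropic interior data and $T<d$, we have determined how far the convergence theorem of [1] can be made quantitative. Resolving all frequencies up to $R$ takes order $R^4$ neurons, and no choice of activation or weights lowers this cost. By Lemma 4.1 and Theorem 4.4, the same rates hold for the squared error in $L^\infty(0,T;L^2(X\times\mathbb S^2))$.

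Several questions are not settled here. Our upper bounds do not cover data that depend on $\Omega$, variable media, or particles that reach the boundary. For $\tanh$ we have matched the exponent for two test problems, but not on a whole Sobolev ball. The lower bound needs a family of homothetic curves in the set of directions, so its proof does not apply to $\Omega\in\mathbb S^1$. Finally, with two hidden layers and a specially chosen activation, networks of a fixed size approximate every continuous function [15]. Lower bounds on the error of deeper networks must therefore use properties of the activation.
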